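# Which Choice Functions Are Safe for Online Policy Improvement?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online search that prunes actions can do worse than the base policy it is meant to improve, even with an exact model and exact leaf values. Issakkimuthu, Fern and Tadepalli showed that this cannot happen if the choice function describing the pruning retains the base action and is monotonic. We ask exactly which choice functions are safe. For those that retain the base action and are fixed independently of the MDP, the answer depends on one combinatorial parameter, the *default time* $\ell$. Consider $\gamma$-discounted MDPs that may vary with time and in which the base policy is within $\rho$ of optimal. With an exact model and exact leaf values, the worst-case loss lies between $\gamma^\ell\rho$ and $(\ell+\frac{\gamma}{1-\gamma})\gamma^\ell\rho$. Hence search is safe on all time-varying MDPs if and only if $\ell=\infty$, and a randomized choice function is safe in expectation only if it is safe almost surely. For explicitly listed stationary choice functions, $\ell$ is computable in polynomial time. In contrast, deciding safety on just the time-homogeneous MDPs over the given states is $\forall\mathbb R$-complete, even with two actions.

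## 1 Introduction

A common way to improve a cheap base policy is to build a small search tree at the current state, execute the best root action, and search again. The action may be chosen for the sake of a later move that the next tree omits. The agent then pays for an opportunity that it never uses.

Issakkimuthu, Fern and Tadepalli [5] describe pruned trees by *choice functions*. They prove that search is *safe*, meaning no worse than the base policy, if the choice function contains the base action and is monotonic. This leaves open whether monotonicity is needed, how much a non-monotonic tree can lose, and whether a randomly pruned tree can be safe on average.

We answer these questions for search with an exact model and maximizing backups. The key idea is that only certain plans create an obligation. A plan that starts by leaving the base policy may have been paid for, so it must stay available. The same holds for any plan that could displace it at the time of its final move, and so on recursively. We call the disappearance of such a plan a *default*.

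Our main result is that, over time-varying MDPs, the earliest due time $\ell$ of a defaulted plan determines the worst-case loss up to a factor $\ell+\gamma/(1-\gamma)$. The upper bound also allows inexact leaf values and contains both guarantees of [5]. The lower bound uses a deterministic MDP in which the base policy is almost optimal from the start state and search obtains almost nothing. It requires that the trees be chosen independently of the MDP.

The resulting safety condition is also exact for time-homogeneous MDPs in several natural cases with enough states. For general choice functions on those MDPs, we show that safety can encode an arbitrary quartic inequality. No polynomial-time test then exists unless P = NP.

## 2 Related Work

The closest work is [5], whose conditions are sufficient only. They extend the guarantees for policy rollout [13], including those for sequentially consistent heuristics [2]. Recently, Lu et al. [9] used a suffix-closure assumption as a sufficient condition for improvement by tree search in deterministic environments. We know of no earlier necessary and sufficient condition for choice functions.

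Comparing a new solution with the tail of an old one is a standard argument in model predictive control [12]. Restricting the input sequences is known to break that argument [3]. Our upper bound refines it by identifying which tails must be kept. It also uses potential-based shaping [10] and the performance difference identity [7]. Our lower bound is in the spirit of the graph-theoretic study of time-inconsistent agents by Kleinberg and Oren [8], although their agents abandon plans because of present bias.

Engelen et al. [4] show that comparing two policies over a given polytope of models is $\forall\mathbb R$-complete, by encoding polynomials in transition probabilities. We use that kind of encoding too. In our problem the model is unconstrained, so the polynomial must be stored in the shape of the tree.

## 3 Problem Setup

Fix finite state and action sets $S$ and $A$ with $|S|\ge2$, a discount factor $\gamma\in(0,1)$, and a base policy $\pi:S\to A$. An *MDP* is a sequence $(P_t,R_t)_{t\ge0}$ of transition and uniformly bounded reward functions. It is *homogeneous* if these do not depend on $t$, which is the setting of [5]. Time variation covers finite-horizon problems and any clock that the search does not read.

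Let $V^\pi_t$ and $V^*_t$ be the base and optimal values at time $t$. We omit the subscript when $t=0$. The *gap* of the base policy is $\rho=\sup_{t,s}(V_t^*(s)-V_t^\pi(s))$. A *discrepancy* at $s$ is an action other than $\pi(s)$.

**Choice Functions.** A choice function $\psi$ assigns a set of actions $\psi(p;s)$ to every state-action path $p;s$ ending in a state. Its tree at $s$ contains the paths from $s$ that use only allowed actions, with every state of $S$ listed as a possible successor. Nodes assigned the empty set are leaves. We assume throughout that trees are finite and *$\pi$-consistent*: the root is not a leaf, and every nonempty set $\psi(p;s)$ contains $\pi(s)$. A choice function is *monotonic* if deleting the first state-action pair of a path never shrinks the set assigned to it.

**Online Search.** Search uses a sequence $\Psi=(\psi_0,\psi_1,\dots)$. We allow $\psi_t$ to depend on the path executed before time $t$, as it does under tree reuse. The sequence is *stationary* if one fixed $\psi$ is always used.

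At time $t$, search evaluates the tree $T_t$ of $\psi_t$ at the current state by exact expectimax. It then executes a best root action, breaking ties arbitrarily. Call this policy $\pi'$. A leaf at state $s$ and time $j$ has value $u_j(s)$. Let $\epsilon=\sup_{j,s}|u_j(s)-V_j^\pi(s)|$, and let $h$ be the least depth of a leaf in any tree.

We call $\Psi$ *safe* if, when $\epsilon=0$, we have $V^{\pi'}(s)\ge V^\pi(s)$ for every MDP, start state and tie-breaking rule. We call it *homogeneously safe* if this holds for all homogeneous MDPs.

**Example.** Let the base action be $0$, and describe a tree by its action sequences that end in the discrepancy $1$. The tree $\{1,11\}$ is safe. So is $\{1,001\}$, although it is not monotonic, because it takes action $1$ only when that action pays for itself.

Their union is not safe. Search can take a costly $1$ in expectation of a lucrative second $1$. At the next step it can pass up that move for a slightly better $001$. One step later the required sequence $01$ is missing, and a tiny immediate gain leads it astray.

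## 4 Binding Plans and Defaults

An *execution* is a path $s_0;a_0;\dots;s_t$ with $a_i\in\psi_i(s_i)$ for all $i<t$. A *plan* of a tree is a path from its root that ends with a discrepancy. Its *depth* is the number of actions before that last one.

Along an execution, a plan of $T_i$ with depth $d$ is *made* at time $i$ and *due* at time $i+d$. It is *pending* at time $t$ if $i<t\le i+d$ and it begins with $s_i;a_i;\dots;s_t$. Its *remainder* is then its part from $s_t$ onward.

**Definition 1.** A plan made at time $i$ is *binding* if

- (a) its first action is a discrepancy, or
- (b) some binding plan made earlier is both pending and due at time $i$.

**Definition 2.** A binding plan pending at time $t$ is *in default* if its remainder is not a plan of $T_t$, and $\psi_t(s_t)$ contains an action other than the first action of that remainder. The *default time* $\ell=\ell(\Psi)$ is the least due time of a plan in default, over all executions. It is $\infty$ if there is no default.

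These definitions do not involve rewards, probabilities or $\gamma$. In the example, the union has $\ell=3$. The plan $11$ is binding by (a), the plan $001$ made at time 1 is binding by (b), and the latter is in default at time 2.

## 5 Performance Guarantee and Its Converse

We first bound the loss of an arbitrary $\pi$-consistent $\Psi$. Throughout, $\gamma^\infty=0$, and the second term below is zero when $\ell=\infty$.

**Theorem 1.** *For every MDP, leaf evaluation, tie-breaking rule and start state $s$,*
$$V^\pi(s)-V^{\pi'}(s)\le \frac{2\epsilon\gamma^h}{1-\gamma}+\Big(\ell+\frac{\gamma}{1-\gamma}\Big)\gamma^\ell\rho .$$

If each $\psi_t$ is monotonic and is contained in $\psi_{t+1}$, then the remainder of every pending plan is in the current tree, so $\ell=\infty$. This recovers Theorems 1 and 2 of [5]. The appendix shows that the coefficient of $\rho$ cannot be reduced as a function of $\ell$ and $\gamma$.

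The converse holds for every individual choice function.

**Theorem 2.** *Suppose $\ell(\Psi)<\infty$, and let $\delta\in(0,1)$. There is a deterministic, possibly time-varying MDP with rewards in $[0,1]$ and $\rho\le1$, and a start state $s$, such that with exact leaf values*
$$V^{\pi'}(s)\le\delta\gamma^\ell,\qquad (1-\delta)\gamma^\ell\le V^\pi(s)\le V^*(s)\le\gamma^\ell .$$

**Corollary 1.** *With exact leaf values, the supremum of $V^\pi(s)-V^{\pi'}(s)$ over MDPs with $\rho\le1$ lies between $\gamma^\ell$ and $(\ell+\frac{\gamma}{1-\gamma})\gamma^\ell$. In particular, $\Psi$ is safe if and only if it has no default.*

Thus safety does not depend on $\gamma$, and safety on deterministic MDPs implies safety on all MDPs.

### 5.1 Proof of Theorem 1

Proofs omitted from the main text are in the appendix. Define the advantage
$$r_t(s,a)=R_t(s,a)+\gamma\sum_{s'}P_t(s'\mid s,a)V^\pi_{t+1}(s')-V_t^\pi(s).$$
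Then $r_t(s,\pi(s))=0$, and telescoping gives
$$V^{\pi'}(s_0)-V^\pi(s_0)=\mathbb E\sum_{t\ge0}\gamma^t r_t(s_t,a_t).\tag{1}$$

Let $T$ be a subtree rooted at state $s$ and time $t$, and let $T_{a,s'}$ denote its child subtrees. Its *gain* $g(T)$ is zero if $T$ is a leaf. Otherwise $g(T)=\max_a q(T,a)$ over the root actions, where
$$q(T,a)=r_t(s,a)+\gamma\sum_{s'}P_t(s'\mid s,a)\,g(T_{a,s'}).$$
By induction, $g(T)+V_t^\pi(s)$ is the value of $T$ with exact leaves. Hence $0\le g(T)\le\rho$.

Inexact leaves change each root action value of $T_t$ by at most $\epsilon\gamma^h$. The executed action therefore satisfies
$$q(T_t,a_t)\ge g(T_t)-2\epsilon\gamma^h.\tag{2}$$

The following lemma compares the gains of two trees.

**Lemma 1.** *Let $T$ and $T'$ be subtrees rooted at the same state and time, and let $d\in\{0,1,\dots,\infty\}$. If every plan of $T$ with depth less than $d$ is a plan of $T'$, then $g(T)\le g(T')+\gamma^d\rho$.*

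*Proof of Theorem 1.* We maintain a tree $C_t$ rooted at $s_t$ that records what the search still owes. It is used only in the analysis. Let $C_0$ be a leaf, and update it as follows.

- **Renew.** If $a_t$ is a discrepancy, or the root of $C_t$ offers a discrepancy, let $C_{t+1}=(T_t)_{a_t,s_{t+1}}$.
- **Carry.** Otherwise let $C_{t+1}=(C_t)_{a_t,s_{t+1}}$, or a leaf if $C_t$ is a leaf.

We claim that every plan of $C_t$ is the remainder of a binding plan pending at $t$. Carrying preserves this property. At a renewal, the plans of $T_t$ that begin with $a_t$ are binding. They satisfy (a) if $a_t$ is a discrepancy. Otherwise $C_t$ has a plan of depth zero, so they satisfy (b). The claim follows by induction.

Put $\lambda_0=0$ and $\lambda_t=\gamma^{\max(\ell-t,0)}\rho$ for $t\ge1$. We next show that
$$g(C_t)\le r_t(s_t,a_t)+\gamma\,\mathbb E\big[g(C_{t+1})\mid s_0;\dots;s_t;a_t\big]+2\epsilon\gamma^h+\lambda_t.\tag{3}$$

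In a carry step, $a_t=\pi(s_t)$, and the root of $C_t$ offers no other action. So (3) holds with equality even without its last two terms.

In a renewal step, by (2) it suffices to prove $g(C_t)\le g(T_t)+\lambda_t$. This is clear for $t=0$. For $t\ge1$, it follows from Lemma 1 if every plan of $C_t$ with depth less than $\ell-t$ belongs to $T_t$.

Suppose one such plan is missing. It is the remainder of a binding plan due before $\ell$, which cannot be in default. So $\psi_t(s_t)$ has just one action, necessarily $\pi(s_t)$. The renewal must then have been caused by a discrepancy $c$ at the root of $C_t$. But $s_t;c$ is the remainder of a binding plan due at $t<\ell$, and that plan is in default. This contradiction proves (3).

Multiply (3) by $\gamma^t$, take expectations and sum. The gains are bounded and $g(C_0)=0$, so (1) gives
$$V^\pi(s_0)-V^{\pi'}(s_0)\le\frac{2\epsilon\gamma^h}{1-\gamma}+\rho\sum_{t\ge1}\gamma^{\max(t,\ell)}.$$
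The last sum equals $(\ell+\frac{\gamma}{1-\gamma})\gamma^\ell$. ∎

### 5.2 Proof of Theorem 2

We turn an arbitrary default into an MDP. The MDP offers a sequence of slightly increasing prizes, and search gives up each one for the next until it loses sight of the last.

**The chain.** Starting from a plan in default, trace condition (b) backward until first reaching a plan that begins with a discrepancy. This gives binding plans $p_1,\dots,p_m$ and times $t_0<\dots<t_m$, with $p_k$ made at $t_{k-1}$ and due at $t_k$.

Let $b$ be the first time at which any of these plans is in default. Discard the plans after that one, keeping the name $m$ for the last index. Put $n=t_m$, so that $t_{m-1}<b\le n$. If the original default was due at $\ell$, then $n=\ell$ by minimality.

Extend the execution up to $s_b$ along $p_m$ to obtain the *spine* $s_0;a_0;\dots;s_n$. Let $c_k$ be the last action of $p_k$. By construction, $a_{t_0}$ is a discrepancy, and $a_{t_k}=\pi(s_{t_k})\ne c_k$ for $0<k<m$. Choose $e\in\psi_b(s_b)$ different from the first action of the remainder of $p_m$.

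**The MDP.** At time $t<n$, the pair $(s_t,a_t)$ leads to $s_{t+1}$, and every other pair leads to a state other than $s_{t+1}$. Later transitions are deterministic and otherwise arbitrary.

An *exit* $(t,a)$ is an action $a$ at $s_t$ and time $t\le n$, with $a\ne a_t$ or $t=n$. It has a score $y\in[0,1]$ and reward $\gamma^{n-t}y$. All other rewards are zero. Put $\eta=\delta/(n+1)$ and assign scores as follows.

- The exits $(t_k,c_k)$ for $1\le k\le m$ are *prizes*. So are the exits $(t,\pi(s_t))$ for those $t\le t_0$ at which $a_t$ is a discrepancy. A prize at time $t$ scores $1-(n-t)\eta$.
- The exit $(b,e)$, which is not a prize, scores $\eta$.
- Every other exit scores zero.

Every trajectory collects at most one reward, so $\rho\le1$. A trajectory from $s_0$ returns $\gamma^n$ times the score of its exit, so $V^*(s_0)\le\gamma^n$. The base policy exits at a prize by time $t_0$, so $V^\pi(s_0)\ge(1-\delta)\gamma^n$.

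**The search.** With exact leaves, each root action is ranked by the best score attainable by following the tree and then $\pi$. Any prize later than $t$ scores strictly more than any exit at $t$. There are three cases.

1. If $t<t_0$, taking $a_t$ and then following $\pi$ reaches a later prize. So search takes $a_t$.
2. If $t_0\le t<b$, choose $k$ with $t_{k-1}\le t<t_k$. The plan $p_k$ is either made at $t$, or is pending and not in default. So either $T_t$ contains the path to the prize $(t_k,c_k)$, or $a_t$ is the only root action. Again search takes $a_t$.
3. At time $b$, the only remaining prize is $(n,c_m)$. The path to it is absent from $T_b$. It cannot be completed by $\pi$ from a leaf, since $c_m$ is a discrepancy. So $e$ scores $\eta$, and every other root action scores zero.

Search therefore takes $e$, and $V^{\pi'}(s_0)=\eta\gamma^n\le\delta\gamma^n$. ∎

**Remark 1.** Suppose the spine has distinct states and omits some state of $S$. Make that state absorbing with zero reward, and send all exits and all off-spine states to it. The MDP is then homogeneous. For example, suppose $\pi$ and $\Psi$ read states only through a feature, and each feature value is shared by at least $\ell+2$ states. Then the spine can be chosen in this way, and Theorem 2 holds with a homogeneous MDP.

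### 5.3 Randomized Choice Functions

Now let $\Psi$ be random, with a distribution that does not depend on the MDP. It is drawn independently of the transitions, but may have arbitrary correlations across time. Call it *safe in expectation* if, with exact leaves, $\mathbb E\,V^{\pi'}(s)\ge V^\pi(s)$ for every MDP, start state and tie-breaking rule.

**Corollary 2.** *A random $\Psi$ is safe in expectation if and only if it almost surely has no default.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, note that the MDP of Section 5.2 is determined by $\delta$ and by finite data: the spine, the times $t_k$ and $b$, and the actions $c_k$ and $e$. There are countably many such data. If defaults have positive probability, then some fixed data arise from $\Psi$ with probability $\theta>0$. In the corresponding MDP with $\delta=\theta/3$,
$$\mathbb E\,V^{\pi'}(s_0)\le(1-\theta+\theta\delta)\gamma^n<(1-\delta)\gamma^n\le V^\pi(s_0).\qquad∎$$

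For instance, suppose that each step retains a fresh random subset of the discrepancies and searches all retained actions to a fixed depth of at least two. Let each discrepancy be retained independently with probability strictly between 0 and 1. Every $\psi_t$ is monotonic. Yet a move planned at time 0 can be omitted at time 1, so the search is unsafe in expectation.

## 6 Stationary Choice Functions

**Computing the Default Time.** Suppose a stationary $\psi$ is given by listing its plans. Call a plan *broken* if it has a proper suffix that is not a plan, and the root at that suffix's first state offers an action other than the suffix's first action.

Form a graph on $S$ with an additional source vertex. Each plan of depth $d\ge1$ gives an edge of length $d$ from its first state to its last. If it begins with a discrepancy, it also gives an edge of length $d$ from the source to its last state. Mark the edges given by broken plans.

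**Proposition 1.** *The default time is the least length of a walk from the source that ends with a marked edge. In particular, it is computable in polynomial time.*

**Application to Special Cases.** For two natural families, monotonicity is necessary apart from a rollout-like exception.

**Corollary 3.** *Suppose $\pi$ is constant, and $\psi$ has horizon $H$ and depends on a path only through its actions. Let $L$ be the set of action sequences of its plans. Then $\psi$ is safe if and only if at least one of the following holds:*

- *(i) every word of $L$ that begins with a discrepancy has length one;*
- *(ii) $L$ is closed under nonempty suffixes.*

*If $|S|\ge2H$, the same condition characterizes homogeneous safety.*

*Proof.* Under (i) the source has no edge, and under (ii) no edge is marked. Suppose both fail. Some $v\in L$ of length at least two begins with a discrepancy, so every root offers at least two actions. Some $w\in L$ has a missing suffix, so its plans are broken.

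The plans $v$ and $w$ give a two-edge walk as in Proposition 1. The path they trace contains a default and has at most $2H-1$ states, which may be chosen freely. Apply Section 5.2 and Remark 1. ∎

Condition (ii) says that $\psi$ has the same plans as a monotonic choice function, obtained by padding with base actions to depth $H$.

The *limited discrepancy choice functions* of [5] have a horizon $H$, a budget $K$, a depth limit $D<H$ and sets of discrepancies $\Delta(s,d)$. They offer $\Delta(s,d)$ at a node of depth $d\le D$ whenever fewer than $K$ discrepancies have been used. It is shown in [5] that they are monotonic if $\Delta(s,d+1)\subseteq\Delta(s,d)$ for all $s$ and $d<D$, a property called *depth monotonicity*.

**Corollary 4.** *If $K\le1$, such a choice function is safe for every $\Delta$. Suppose instead that $K\ge2$, $|S|\ge D+2$, and every $\Delta(s,0)$ is nonempty. Then safety, homogeneous safety and depth monotonicity are equivalent.*

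*Proof.* For $K\le1$, the source has no edge. For $K\ge2$, depth monotonicity implies safety by Theorem 1, and safety implies homogeneous safety.

Finally, let $c\in\Delta(s,d+1)\setminus\Delta(s,d)$. Choose distinct states $s_0,\dots,s_{d+1}=s$. Consider the plan that takes a discrepancy at $s_0$, follows $\pi$, and ends with $c$ at $s$. It is in default at time 1, and its spine has at most $D+1$ states. Apply Remark 1. ∎

## 7 Homogeneous MDPs

In a homogeneous MDP, a tree that revisits a state meets the same probabilities each time. This can make a default harmless for algebraic reasons.

Recall that $\forall\mathbb R$ is the class of problems reducible in polynomial time to deciding universal sentences over the reals. It contains coNP, and the complements of its problems form $\exists\mathbb R$.

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$. Deciding whether a stationary choice function, given by its list of plans, is homogeneously safe is $\forall\mathbb R$-complete. Hardness holds with two actions and only one state whose root offers a discrepancy.*

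Hardness of strict polynomial inequalities is known [11]. We need the following version with small coefficients.

**Lemma 2.** *It is $\exists\mathbb R$-hard to decide whether a homogeneous quartic polynomial, with integer coefficients written in unary, is positive at some nonnegative point.*

*Proof of Theorem 3.* For membership, observe that a worst tie-breaking rule can be taken stationary and deterministic. Indeed, it minimizes value in the MDP restricted to the best root actions. A failure of safety is therefore described by a model, the values of the tree nodes, a policy choosing best root actions, and the values of that policy and of $\pi$. All the required relations fit in an existential sentence of polynomial size.

For hardness, take a quartic $F(z_1,\dots,z_n)$ as in Lemma 2, with $n\ge2$. Write $F=F^+-F^-$, where both parts have nonnegative coefficients. Write $\gamma=\alpha/\beta$ with positive integers $\alpha,\beta$. Choose the least $k$ such that $\binom{2k}{k}$ is at least $\beta$ times every coefficient of $F^+$ and $F^-$.

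For a word $w=i_1\cdots i_N$ of length $N=4+2k$, put $z^w=z_{i_1}\cdots z_{i_N}$. Choose sets of words $W^+$ and $W^-$ with
$$\sum_{w\in W^+}z^w=\beta(z_1z_2)^kF^+(z),\qquad \sum_{w\in W^-}z^w=\alpha(z_1z_2)^kF^-(z).$$
To do so, write the four indices of each monomial in order, and append the required number of distinct arrangements of $k$ ones and $k$ twos. Both sets have polynomial size, and
$$\gamma\sum_{W^+}z^w-\sum_{W^-}z^w=\alpha(z_1z_2)^kF(z).\tag{4}$$

Let $S=\{s,x,v_1,\dots,v_n\}$, $A=\{0,1\}$ and $\pi\equiv0$. Associate with $w$ the path
$$p_w=s;0;v_{i_1};0;s;0;v_{i_2};0;s;\ \dots\ ;v_{i_N};0;s;0;x;1 .$$
The plans at $s$ are $s;1$, the paths $p_w$ for $w\in W^-$, and the paths $s;1;p_w$ for $w\in W^+$. No other state has any plans.

Consider any homogeneous MDP, with advantage function $r$. Put
$$z_i=P(v_i\mid s,0)\,P(s\mid v_i,0),\qquad \kappa=\gamma^{2N+1}P(x\mid s,0)\max\{r(x,1),0\}.$$
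Below the root, the tree $T$ at $s$ offers a choice only at the ends of the listed paths. Hence
$$q(T,0)=\kappa\sum_{W^-}z^w,\qquad q(T,1)=r(s,1)+\gamma P(s\mid s,1)\,\kappa\sum_{W^+}z^w.\tag{5}$$

Suppose $F\le0$ at all nonnegative points. By (4) and (5), $q(T,1)-q(T,0)\le r(s,1)$. So search takes action 1 only if $r(s,1)\ge0$. Every executed advantage is nonnegative, and (1) gives homogeneous safety.

Suppose instead that $F(z)>0$ at some nonnegative point. By continuity and homogeneity, we may take all $z_i>0$ and $\sum_i z_i=1/2$. Set $P(v_i\mid s,0)=z_i$ and $P(x\mid s,0)=1/2$, and let all other state-action pairs lead to $s$. Set $R(x,1)=1$ and $R(s,1)=-\eta$, with all other rewards zero.

Then $V^\pi=0$ and $\kappa>0$. For small $\eta>0$, equations (4) and (5) give $q(T,1)>q(T,0)$. Search takes action 1 at $s$ forever and has value $-\eta/(1-\gamma)<0$. ∎

For a small instance of the construction, take $W^+=\{12,21\}$ and $W^-=\{11,22\}$. This choice function has a default, so it is not safe. It is nevertheless homogeneously safe, because $2z_1z_2\le z_1^2+z_2^2$.

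## 8 Summary

We have characterized the $\pi$-consistent choice functions that are safe on all time-varying MDPs: they are those that never default on a binding plan. The default time also determines the worst-case loss up to a factor $\ell+\gamma/(1-\gamma)$, and randomization cannot make up for a default. With enough states, the same condition is exact on homogeneous MDPs for the families of Section 6. In general, homogeneous safety is $\forall\mathbb R$-complete.

Theorem 1 also applies to search that adapts its trees to the rewards, since on a fixed MDP those trees define a choice function. The converse does not apply, because changing the rewards can change the trees. Characterizing safe adaptive search is left open.

## Appendix

### Omitted Proofs

**Proof of Lemma 1.** We use induction on the height of $T$. If $T$ is a leaf or $d=0$, the claim follows from $0\le g\le\rho$. Otherwise, if $T'$ is a leaf, expand it by the base action. This changes neither its gain nor its plans.

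Let $a$ attain $g(T)$. The root of $T'$ offers $a$, because $a$ is either the base action or forms a plan of depth zero. Each pair $T_{a,s'}$, $T'_{a,s'}$ satisfies the hypothesis with $d-1$. Hence
$$g(T)=q(T,a)\le q(T',a)+\gamma\cdot\gamma^{d-1}\rho\le g(T')+\gamma^d\rho.\qquad∎$$

**Proof of Proposition 1.** A default due at $n$ has a chain of plans as in Section 5.2, and the last plan is broken. The chain gives a walk of the required kind with length at most $n$.

Conversely, given such a walk, follow its plans from time 0. Switch to the next plan when the current one becomes due. Each plan is binding when made, and its first action is allowed. If a later action on this path is not allowed at the current root, then the current plan is in default, because the base action is an alternative. Otherwise the execution continues until the broken suffix of the last plan, where that plan is in default. In either case there is a default whose due time is at most the length of the walk. ∎

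**Proof of Lemma 2.** We use two published results.

- It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution in $[1/2,2]^n$ [1].
- Suppose an integer polynomial in $k$ variables has degree $d$ and coefficients of bit size at most $\tau$. If it is positive on the simplex $\{x\ge0:\sum_i x_i\le1\}$, then its minimum there is at least $2^{-(\tau+1)d^{k+1}}d^{-(k+1)d^{k+1}}$ [6, Theorem 1].

Given such a system, add nonnegative variables satisfying $x_i'=2x_i-1$ and $x_i''=2-x_i$. Let $G$ be the sum of the squared residuals of all equations, and write $x$ for all $3n$ variables. The nonnegative zeros of $G$ correspond to the solutions, and their coordinates sum to at most $5n$.

Put $B=5n+1$. Apply the second result to $G(Bx)$. It yields a computable $m$ of polynomial size such that, if there is no solution, then $G\ge2^{-2^m}$ on $\{x\ge0:\sum_i x_i\le B\}$.

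Following the repeated-squaring idea of [11, Lemma 2.7], define
$$f(x,y)=y_m^2-256B^2\Big[(4y_0-1)^2+\sum_{i=1}^m(y_i-y_{i-1}^2)^2\Big]-G(x).$$
Consider $f$ on the simplex $\Sigma$ of nonnegative $(x,y)$ with coordinate sum at most $B$. Put $\theta_i=4^{-2^i}$. If the system has a solution, then taking $y_i=\theta_i$ gives a point of $\Sigma$ with $f>0$.

Conversely, suppose $f>0$ at a point of $\Sigma$, and put $\xi=y_m/(16B)\le1/16$. Each residual inside the brackets has absolute value less than $\xi$. Induction gives $y_i\le\theta_i+4\xi$, since
$$(\theta_i+4\xi)^2+\xi\le\theta_i^2+2\xi+\xi+\xi=\theta_{i+1}+4\xi.$$
As $4\xi\le y_m/4$, we obtain $y_m\le\frac43\theta_m$. Thus $G(x)<y_m^2<2^{-2^m}$, so the system has a solution.

Finally, let $z$ have one coordinate for each variable of $f$. Add a variable $z_0$ and put $\sigma=z_0+\sum_i z_i$. The homogeneous quartic $F=\sigma^4f(Bz/\sigma)$ is positive at a nonnegative point exactly when $f$ is positive somewhere on $\Sigma$. It has polynomially many integer coefficients, each of polynomial magnitude. ∎

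### Sharpness of Theorem 1

Fix $n\ge1$ and put $\tau_t=\max(t+1,n)$. Let $S=\{x,z\}$, $A=\{0,1,2\}$ and $\pi\equiv0$. The plans made at time $t$ have action sequences $1$ and $10\cdots02$, where the latter is due at $\tau_t$. That plan is in default at time $t+1$, so $\ell=n$.

Let $z$ be absorbing with zero reward. At $x$, actions 0 and 1 stay at $x$, and action 2 leads to $z$. For $\eta\in(0,1)$, give these actions rewards $0$, $-(1-\eta)\gamma^{\tau_t-t}$ and $1$, respectively. Then $V^\pi=0$ and $\rho=1$.

With exact leaves, search from $x$ takes action 1 forever. Its loss is
$$(1-\eta)\sum_{t\ge0}\gamma^{\tau_t}=(1-\eta)\Big(n+\frac{\gamma}{1-\gamma}\Big)\gamma^n,$$
which approaches the bound of Theorem 1 as $\eta\to0$.
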